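# Can the Future Hide the Teacher? Limits of Sequence-Level On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *on-policy distillation (OPD)*, a teacher language model grades outputs sampled by a student, either as whole sequences or token by token. Recent work identified a *future agreement bias* in sequence-level OPD and showed that it can slow gradient descent for tabular students. This leaves open whether a better optimizer or objective would remove the problem, and what happens when prefixes share parameters. We answer both questions for log-linear students that can represent the teacher exactly. Our main result is that future agreement can cancel the teacher's signal altogether. We construct a model with outputs of length $L$ and $O(L^2)$ parameters for which *every* algorithm that learns from the exact teacher probabilities of student-generated sequences needs $\Omega(2^{L/2})$ rollouts, whatever its divergence, optimizer, or computational power. Token-level OPD learns the same teachers from polynomially many rollouts, and it converges for every choice of features. We also determine when the bias begins to create traps. In the limit of small per-token mismatch, sequence-level OPD moves toward the teacher whenever the KL divergence between student and teacher continuations is below *two nats* at every prefix, and the constant two is optimal.

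## 1 Introduction

*On-policy distillation (OPD)* improves a student language model by sampling outputs from it and having a teacher evaluate them (Agarwal et al., 2024; Gu et al., 2024). The evaluation can be used at two granularities. Sequence-level OPD follows the gradient of the reverse KL (RKL) divergence between distributions over complete outputs. Token-level OPD corrects each next-token distribution separately and ignores how a token affects what follows. Its update is a biased estimate of the sequence-level gradient, and in general is not the gradient of any function (Czarnecki et al., 2019; Tang and Munos, 2025). A common justification for it is lower variance (Fu et al., 2026).

Strauss, Fowl, and Razin (2026) found a difference that persists without noise. The sequence-level gradient has a *future agreement bias*: it rewards a token when the student and teacher continue from it in similar ways, even if the teacher considers the token itself unlikely. They proved that this can make sequence-level OPD exponentially slower than token-level OPD. Their separation concerns one optimizer, gradient descent, and a tabular student with exponentially many parameters. They ask how the parameterization affects the comparison, and whether the choice of objective can be made quantitative.

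Behind these questions lies a more basic one. *Is the weakness of sequence-level OPD a defect of one algorithm, or a limit on what sequence-level supervision can teach?* A defect might be repaired by preconditioning, a different divergence, or an exploration bonus. We prove that it is a limit. We work with log-linear students, whose logits are affine in a shared parameter vector. This class contains tabular models and linearized neural networks.

### 1.1 Main Contributions

**Future agreement can hide the teacher from every algorithm (Section 4).** We prove an exponential, information-theoretic separation between the two granularities. The $L$ token log probabilities that the teacher assigns to each rollout suffice for efficient learning, whereas their sum does not, even when given to infinite precision. The separation persists when the initial student is close to the teacher at every prefix. Gradients and Hessians of the sequence-level objective do not help either: up to a constant and exponentially small errors, it looks like the objective for distilling the *initial student*.

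**Token-level OPD tolerates arbitrary parameter sharing (Section 3).** For every choice of features, token-level OPD with any of the standard divergences drives the sequence-level objective to zero. The rate is polynomial if the divergence contains a forward KL (FKL) component. Thus, the biased update can minimize the sequence-level objective in cases where its true gradient cannot do so efficiently.

**A sharp threshold for safe look-ahead (Section 5).** When per-token mismatch is small, sequence-level OPD has no spurious stationary point at which every continuation divergence is below two nats. Above two nats it can be trapped forever, even with a single parameter. The guarantee extends to discounted updates and yields a rule for choosing the discount factor.

## 2 Preliminaries

**Notation.** We fix a prompt and omit it. Outputs are sequences $\mathbf y\in\mathcal V^L$ over a finite vocabulary, and $\mathbf c\in\mathcal V^{<L}$ denotes a prefix. A *log-linear model* has next-token distributions

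$$\pi_\theta(v|\mathbf c)\propto\exp\big(b(\mathbf c,v)+\langle\phi(\mathbf c,v),\theta\rangle\big),\qquad\theta\in\mathbb R^d,$$

with known offsets $b$ and features $\phi$. Let $G:=\max_{\mathbf c,v,v'}\|\phi(\mathbf c,v)-\phi(\mathbf c,v')\|$. The teacher is realizable: $\pi_{\mathrm T}=\pi_{\theta^\star}$ for an unknown $\theta^\star$. We write $\mathrm{TV}$ for total variation distance and define

$$r_{\mathbf c}(v):=\ln\frac{\pi_\theta(v|\mathbf c)}{\pi_{\mathrm T}(v|\mathbf c)},\qquad\kappa(\mathbf c):=\mathbb E_v[r_{\mathbf c}(v)],\qquad\nu(\mathbf c):=\mathrm{Var}_v[r_{\mathbf c}(v)],$$

where $v\sim\pi_\theta(\cdot|\mathbf c)$. The *oscillation* of $r_{\mathbf c}$ is its maximum minus its minimum. Since

$$r_{\mathbf c}(v)-r_{\mathbf c}(v')=\langle\phi(\mathbf c,v)-\phi(\mathbf c,v'),\theta-\theta^\star\rangle,\tag{1}$$

the oscillation is at most $G\|\theta-\theta^\star\|$. It also bounds $|r_{\mathbf c}|$, because $\min r_{\mathbf c}\le0\le\max r_{\mathbf c}$.

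**Lemma 1** (proof in Appendix A.1). *If the oscillation of $r_{\mathbf c}$ is at most $\rho$, then $2e^{-\rho}\kappa(\mathbf c)\le\nu(\mathbf c)\le2e^{\rho}\kappa(\mathbf c)$ and $\kappa(\mathbf c)\le\rho^2/8$.*

**Sequence-level OPD.** The standard objective is

$$\mathcal L_{\mathrm{seq}}(\theta):=\mathrm{KL}(\pi_\theta\|\pi_{\mathrm T})=\mathbb E_{\mathbf y\sim\pi_\theta}\sum\nolimits_{l=1}^L\kappa(\mathbf y_{<l}).$$

Its basic gradient estimate, $\ln(\pi_\theta(\mathbf y)/\pi_{\mathrm T}(\mathbf y))\nabla\ln\pi_\theta(\mathbf y)$, consults the teacher only through the *score* $\ln\pi_{\mathrm T}(\mathbf y)$. We allow arbitrary use of scores. A *sequence-level on-policy algorithm* knows the model and, at each step, chooses any $\theta_t\in\mathbb R^d$, receives a rollout $\mathbf y^{(t)}\sim\pi_{\theta_t}$, and observes its exact score. It may be adaptive, randomized, and computationally unbounded. At the end it returns an arbitrary distribution $\hat\pi$ over outputs.

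**Token-level OPD.** Given a rollout $\mathbf y\sim\pi_{\theta_t}$ and an $f$-divergence $D_f(q\|p)=\sum_vp(v)f(q(v)/p(v))$, the update is

$$\theta_{t+1}=\theta_t-\eta\sum\nolimits_{l=1}^L\nabla_\theta D_f\big(\pi_{\mathrm T}(\cdot|\mathbf y_{<l})\,\|\,\pi_\theta(\cdot|\mathbf y_{<l})\big)\Big|_{\theta=\theta_t}.\tag{2}$$

Following Strauss et al. (2026), let $a_f(u):=e^uf'(e^u)-f(e^u)$. We call $f\in C^2$ *admissible* if $0<a_f'(u)\le1+e^u$ for all $u$. FKL, RKL, Jensen–Shannon (JS), and their mixtures are admissible, since $a_f'(u)$ equals $e^u$, $1$, and $e^u/(2+2e^u)$, respectively.

The *sampled-token update* (Lu and Thinking Machines Lab, 2025) replaces the sum in (2) by $\sum_lr_{\mathbf y_{<l}}(\mathbf y_l)\nabla\ln\pi_\theta(\mathbf y_l|\mathbf y_{<l})$. It has the same mean as the RKL update, and it uses only the $L$ teacher log probabilities whose sum is the score.

## 3 Token Level: Convergence Under Arbitrary Parameter Sharing

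With shared parameters, a correction at one prefix can harm another, and it also changes which prefixes are visited. Nevertheless, (1) implies that every token-level gradient equals a positive semidefinite matrix times $\theta-\theta^\star$. No prefix can therefore pull the parameters away from the teacher.

**Theorem 1** (proof in Appendix A.2). *Let $f$ be admissible, $0<\eta\le1/(LG^2)$, and $R:=\|\theta_0-\theta^\star\|$. Under (2), $\|\theta_t-\theta^\star\|$ is non-increasing along every sample path, and*

$$\sum\nolimits_{t=0}^\infty\mathbb E\,\mathcal L_{\mathrm{seq}}(\theta_t)\le\frac{R^2}{\alpha\eta},\qquad\text{where }\ \alpha=2e^{-GR}\min_{|u|\le GR}a_f'(u).$$

*In particular, $\mathcal L_{\mathrm{seq}}(\theta_t)\to0$ almost surely. The bound also holds with any $\alpha>0$ such that $a_f'(u)\ge\alpha e^u$ for all $u$.*

For FKL and $\eta=1/(LG^2)$, the expected average of $\mathcal L_{\mathrm{seq}}$ over $T$ steps is at most $LG^2R^2/T$. This case is essentially the online learning argument of Ross et al. (2011). For RKL and JS, the exponential dependence on $GR$ reflects the vanishing gradients established by Strauss et al. (2026).

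## 4 Sequence Level: Future Agreement Can Hide the Teacher

In this section, we construct a model in which later tokens exactly cancel the information carried by earlier ones (Section 4.1). We use it to prove lower bounds for algorithms based on scores (Section 4.2) and on gradients (Section 4.3), and then discuss their scope (Section 4.4).

### 4.1 A Question-and-Audit Task

An output consists of $Q$ *questions* followed by $Q$ *audits*, so $L=2Q$. The answers to the questions spell out a guess of the teacher. If the guess is wrong, each audit takes back exactly the credit earned by the corresponding answer. The construction has a size $m\ge4$ and parameters $n,\lambda,\mu,B$, whose values are given in Appendix A.4.

**Teachers.** There is one parameter $\theta_{ij}=\theta_{ji}$ for each pair of distinct indices in $\{1,\dots,m\}$, so $d=\binom m2$. The set of possible teachers is

$$\Theta_m:=\big\{(x_ix_j)_{i<j}:x\in\{\pm1\}^m\big\},\qquad|\Theta_m|=2^{m-1}.$$

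**Questions.** A *literal* is a function $\chi(\theta)=\pm\theta_{ij}$. The question at position $l$ has a slope $\lambda_l$ and a menu of literals that is closed under negation. The vocabulary, of size $4d$, is divided evenly among the literals in the menu, and a token representing $\chi$ has logit $\lambda_l\chi(\theta)$. If the answer represents $\chi_l$, then for every teacher in $\Theta_m$,

$$\ln\pi_{\mathrm T}(\mathbf y_l|\mathbf y_{<l})=\lambda_l\chi_l(\theta^\star)-\ln(|\mathcal V|\cosh\lambda_l).\tag{3}$$

The first question, called the *probe*, has slope $\mu\le\lambda$ and offers all literals. It is followed by $m-1$ rounds, each consisting of $n$ identical questions of slope $\lambda$. A round *elects* its most frequent literal, with ties going to the one that appeared first.

- The first round offers all literals. Denote the elected one by $s\theta_{ij}$, where $i<j$ and $s\in\{\pm1\}$.
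- For each $k\notin\{i,j\}$, one round offers $\{\pm\theta_{ik},\pm\theta_{jk}\}$. The elected literal is $s_k\theta_{ik}$ or $ss_k\theta_{jk}$ for a unique sign $s_k$.

**The guess.** For $k\notin\{i,j\}$, let

$$h_k(\theta):=1+s\theta_{ij}+s_k\theta_{ik}+ss_k\theta_{jk}.$$

On $\Theta_m$, this equals $(1+sx_ix_j)(1+s_kx_ix_k)\in\{0,4\}$. Exactly one element of $\Theta_m$ has $h_k=4$ for all $k$. We call it the *guess* and denote it by $\hat\theta(\mathbf y)$.

Every other teacher has $h_k=0$ for some $k$. On the other hand, a student that answers the questions itself will make every $h_k$ large at its own parameters. The next lemma turns this difference into logits.

**Lemma 2** (proof in Appendix A.3). *Let $B\ge1$. For every outcome of the elections, there is a function $F$ that is a sum of $(m-2)^2$ exponentials of affine functions of $\theta$, each with gradient norm at most $m^2+2B$, such that the following hold.*

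1. *$F(\theta)=1$ for every $\theta\in\Theta_m\setminus\{\hat\theta(\mathbf y)\}$.*
2. *If $\theta\in\mathbb R^d$, $S:=1+\|\theta\|_\infty$, and $h_k(\theta)\ge S/2$ for all $k$, then $F(\theta)\le2m\,e^{(2m^2-B/2)S}$.*

**Audits.** At position $Q+l$, one token, $\mathtt{OK}$, has logit $-\lambda_l(2+\chi_l(\theta))$. The other tokens are *objections*. Let $\psi_l$ be the affine function of one variable with $\psi_l(\pm1)=\ln(1-e^{-\lambda_l(2\pm1)})$. For each term $e^{z(\theta)}$ of $F$, there is an objection with logit $z(\theta)+\psi_l(\chi_l(\theta))$. We fill the rest of the vocabulary by splitting one objection into equal copies with the same total weight. All logits are affine in $\theta$.

For a teacher other than the guess, the objections have total weight $1-e^{-\lambda_l(2+\chi_l(\theta^\star))}$ by Lemma 2. The softmax denominator is then exactly one, so the log probability of $\mathtt{OK}$ is $-\lambda_l(2+\chi_l(\theta^\star))$. This cancels the teacher-dependent term in (3). Call an output *accepted* if all its audits are $\mathtt{OK}$. We have shown that

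$$\mathbf y\text{ is accepted and }\hat\theta(\mathbf y)\ne\theta^\star\quad\Longrightarrow\quad\ln\pi_{\mathrm T}(\mathbf y)=-C-Q\ln|\mathcal V|,\tag{4}$$

where $C:=\sum_{l\le Q}(2\lambda_l+\ln\cosh\lambda_l)$ depends on neither $\mathbf y$ nor $\theta^\star$.

### 4.2 Every Sequence-Level Algorithm Needs Exponentially Many Rollouts

An algorithm could escape (4) by choosing a student that raises objections. We show that no such student exists: for every $\theta\in\mathbb R^d$, however large, a rollout is accepted with probability at least $1-2^{-m}$. All that remains is to try teachers one at a time.

**Theorem 2** (proof in Appendix A.4). *For every $m\ge4$, the model above can be instantiated with $L=2m$ and $G=O(m^2)$ so that the following hold.*

- ***Sequence level.** Let $\theta^\star$ be uniform over $\Theta_m$. For every sequence-level on-policy algorithm that uses $T$ rollouts,*
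$$\Pr\big[\mathrm{TV}(\hat\pi,\pi_{\mathrm T})\le1/2\big]\le(3T+8)\,2^{-m}.$$

- ***Token level.** Fix any admissible $f$, or the sampled-token update. There is a learning rate such that, for every $\theta^\star\in\Theta_m$ and $\epsilon\in(0,1)$, token-level OPD started at $\theta_0=0$ attains $\mathcal L_{\mathrm{seq}}\le\epsilon$ after $\mathrm{poly}(m)\ln(2/\epsilon)$ rollouts, with probability at least $0.98$.*

*Moreover, for every $\zeta\in(0,1]$ there is an instantiation with $L=O(m^4/\zeta^2)$ in which $\mathrm{TV}(\pi_0(\cdot|\mathbf c),\pi_{\mathrm T}(\cdot|\mathbf c))\le\zeta$ for every prefix and teacher. Both claims hold for it, with $\mathrm{poly}(m/\zeta)$ in the second.*

The lower bound covers every sequence-level divergence estimated from rollouts, with any baseline, clipping rule, preconditioner, or exploration bonus. The last statement shows that the obstacle is not a large disagreement at some individual token.

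### 4.3 Gradients of the Sequence-Level Objective Do Not Help

Some estimates of $\nabla\mathcal L_{\mathrm{seq}}$, such as the reward-to-go estimate, use token probabilities to reduce variance, and so fall outside Theorem 2. The next result shows that the quantity they estimate is itself uninformative.

**Theorem 3** (proof in Appendix A.5). *In the model of Theorem 2 with $L=2m$, for all $\theta^\star\in\Theta_m$ and $\theta\in\mathbb R^d$,*

$$\mathcal L_{\mathrm{seq}}(\theta)=\mathrm{KL}(\pi_\theta\|\pi_0)+C+\mathcal E(\theta),$$

*where $|\mathcal E|$, $\|\nabla\mathcal E\|$, and $\|\nabla^2\mathcal E\|$ are at most $\mathrm{poly}(m)\big(2^{-m}+\pi_\theta(\hat\theta=\theta^\star)\big)$. Consequently, the following hold.*

- ***Arbitrary optimizers.** There is an oracle that returns the value, gradient, and Hessian of $\mathcal L_{\mathrm{seq}}$ with error at most $\mathrm{poly}(m)2^{-m/2}$ and has the following property. For $\theta^\star$ uniform over $\Theta_m$, any algorithm that knows the model and makes $T$ oracle queries achieves $\mathrm{TV}(\hat\pi,\pi_{\mathrm T})\le1/2$ with probability at most $(2T+8)2^{-m/2}$.*

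- ***Arbitrary unbiased estimates.** Run stochastic gradient descent from $\theta_0=0$ with any unbiased estimate of $\nabla\mathcal L_{\mathrm{seq}}$ whose norm is at most $\Gamma\ge1$ when $\|\theta\|\le1$. For large $m$ and every $\eta\le1/\mathrm{poly}(m,\Gamma)$, with probability at least $1-2^{-m}$, the first $2^m$ iterates all satisfy $\mathrm{TV}(\pi_{\theta_t},\pi_{\mathrm T})\ge1-2^{2-m}$.*

The reward-to-go estimate satisfies the hypothesis with $\Gamma=L^2G^2(1+\sqrt d)$. Strauss et al. (2026) showed that future agreement tilts the teacher that the student effectively imitates. Here the tilt is complete: the effective teacher is the initial student, and sequence-level OPD pulls small perturbations back toward it.

### 4.4 Implications

**Scores are uninformative only when the outputs are on-policy.** Theorem 2 requires both sequence-level feedback and student-generated outputs. Scores of freely chosen outputs identify the teacher quickly.

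**Proposition 1** (proof in Appendix A.6). *For every log-linear model, there are at most $2d$ outputs whose scores determine $\pi_{\mathrm T}$.*

**Exploration within the policy class is not enough.** Consider KL-regularized reinforcement learning with reference policy $\pi_0$, coefficient $\beta=1/(LG\sqrt d)$, and outcome reward $\beta\ln(\pi_{\mathrm T}(\mathbf y)/\pi_0(\mathbf y))\in[-1,1]$. Observing this reward is the same as observing the score, and the suboptimality of $\hat\pi$ is $\beta\,\mathrm{KL}(\hat\pi\|\pi_{\mathrm T})$. By Theorem 2 and Pinsker's inequality, any method that samples only from policies in the class needs $\Omega(2^{L/2})$ noiseless rewards to become $\beta/2$-optimal with constant probability, although the optimal policy is realizable.

## 5 Look-Ahead: Traps Appear at Two Nats

The construction in Section 4 relies on large continuation divergences. We now ask how large they must be before future agreement can overpower the token-level signal. Consider the expected discounted update of Fu et al. (2026),

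$$g_\gamma(\theta):=\mathbb E_{\mathbf y\sim\pi_\theta}\sum_{l=1}^L\Big(\sum_{k=l}^L\gamma^{k-l}r_{\mathbf y_{<k}}(\mathbf y_k)\Big)\nabla\ln\pi_\theta(\mathbf y_l|\mathbf y_{<l}).$$

It is the token-level RKL update for $\gamma=0$ and equals $\nabla\mathcal L_{\mathrm{seq}}$ for $\gamma=1$. Define the discounted continuation divergence by

$$J_\gamma(\mathbf c)=\kappa(\mathbf c)+\gamma\,\mathbb E_v[J_\gamma(\mathbf c,v)],\tag{5}$$

with $J_\gamma=0$ on complete outputs. Thus $J_1(\mathbf c)$ is the RKL between the student and teacher continuations of $\mathbf c$. Let $K_\gamma(\theta):=\max_{\mathbf c}J_\gamma(\mathbf c)$, and let $\rho(\theta)$ be the largest oscillation of any $r_{\mathbf c}$.

**Theorem 4** (proof in Appendix A.7).

- ***Below two nats.** For every log-linear model, $\theta\in\mathbb R^d$, and $\gamma\in[0,1]$, writing $K=K_\gamma(\theta)$ and $\rho=\rho(\theta)$,*
$$\langle g_\gamma(\theta),\theta-\theta^\star\rangle\ge\Big(2e^{-\rho}-\frac\rho3-\sqrt{2\gamma Ke^{\rho}}\Big)\mathcal L_{\mathrm{seq}}(\theta).\tag{6}$$
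*In particular, if $\gamma K<2-7\rho$ and $\pi_\theta\ne\pi_{\mathrm T}$, a sufficiently small step along $-g_\gamma(\theta)$ strictly decreases $\|\theta-\theta^\star\|$.*

- ***Above two nats.** For every $\bar K>2$ there is $c>0$ such that, for every $\bar\rho>0$, the following holds. There are a model with $d=1$ and $|\mathcal V|=2$, and a point $\theta_0$ with $K_1(\theta_0)\le\bar K$ and $\rho(\theta_0)\le\bar\rho$, from which gradient descent on $\mathcal L_{\mathrm{seq}}$ with any sufficiently small learning rate has $\mathcal L_{\mathrm{seq}}(\theta_t)\ge c$ for all $t$. There is also a model with the same bounds in which $\theta_0$ is a stationary point with positive loss.*

The threshold does not depend on the output length, vocabulary, dimension, or features. If the per-token RKL is at most $\bar\kappa$ and $\gamma<1$, then $\gamma K\le\bar\kappa\gamma/(1-\gamma)$. The expected update therefore moves toward the teacher whenever the effective look-ahead $\gamma/(1-\gamma)$ is below $(2-7\rho)/\bar\kappa$ tokens.

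**Where the constant comes from.** For $\gamma=1$ and small $\rho$, the left side of (6) is approximately $\mathbb E[Z^2]+\mathbb E[Z^3]/6$, where $Z$ is the sum of the centered token log ratios. This martingale has bounded mean oscillation (BMO), with norm about $\sqrt{2K}$. For functions on an interval, Slavin and Vasyunin (2012) proved that the third absolute central moment is at most three times the BMO norm times the variance, and that this is sharp. The analogous bound predicts a transition at $3\sqrt{2K}/6=1$. This calculation is only motivation. Our proof is a direct argument using a Bellman function, in the style of their work.

## 6 Related Work

**Analyses of OPD objectives.** The closest work is Strauss et al. (2026), to whom the future agreement bias is due. Their $\exp(\Omega(L^2))$ bound counts gradient descent steps for a student with exponentially many parameters. Ours counts observations, applies to all algorithms, and uses $O(L^2)$ parameters. Fu et al. (2026) compare the variances of the two updates. Hong et al. (2026) and Zhang et al. (2026) study how shared parameters transmit a token-level update to other prefixes. Liu et al. (2026) give statistical guarantees for RKL distillation, including the cost of receiving feedback only on chosen actions. Agrawal et al. (2026) exhibit a non-realizable teacher for which the sequence-level gradient reaches a better solution.

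**Outcome vs. process feedback.** Chen et al. (2025) prove an exponential separation between outcome and process rewards in reinforcement learning. We take from that setting the idea that informative per-step rewards can have an uninformative sum. Their rewards can be designed freely. Ours must be normalized log probabilities, from the same log-linear class that generates the rollouts, and are observed without noise. Proposition 1 shows that in our setting no such separation exists for freely chosen outputs. The construction must therefore also force every student onto outputs where cancellation occurs. Doron-Arad et al. (2026) prove a lower bound for stochastic autoregressive generators whose intermediate tokens are hidden, whereas here all tokens are visible.

**Exploration with language models.** For policies that are log-linear over *whole sequences*, sampling within the policy class suffices for polynomial sample complexity (Xie et al., 2024). Foster et al. (2025) show that doing so faces a computational barrier, and they give efficient multi-turn algorithms that use resets. For policies normalized *token by token*, Theorem 2 shows that the barrier to sampling within the class is statistical, with no complexity assumption.

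## 7 Conclusion

The disadvantage of sequence-level OPD cannot, in general, be removed by changing the optimizer or the divergence. Future agreement can erase the teacher from both the scores of student outputs and the gradient of the objective. Token-level updates avoid this cancellation and converge for every realizable log-linear teacher. For small per-token mismatch, two nats of continuation divergence is the point at which looking ahead can first create a trap.

### 7.1 Limitations and Future Work

**Worst-case constructions.** Our lower bounds rule out a general guarantee for sequence-level OPD. They do not say how much cancellation occurs in natural language, and we report no experiments. They also do not cover algorithms that edit outputs or restart from chosen prefixes.

**Fixed features and realizability.** The positive results use both assumptions. Extending them to feature learning, or to teachers outside the student class, remains open.

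**Beyond small mismatch.** The two-nat criterion concerns the current iterate and takes a maximum over all prefixes. We do not show that training preserves it, and we determine the exact threshold only as $\rho\to0$.

## References

- R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.
- R. Agrawal, J. Fein-Ashley, and P. Rashidinejad. Reinforcement learning from rich feedback with distributional DAgger. arXiv:2606.05152, 2026.
- F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.
- W. M. Czarnecki et al. Distilling policy distillation. *AISTATS*, 2019.
- I. Doron-Arad, I. Mehalel, and E. Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.
- D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453, 2025.
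- Y. Fu et al. Revisiting on-policy distillation: Empirical failure modes and simple fixes. arXiv:2603.25562, 2026.
- Y. Gu, L. Dong, F. Wei, and M. Huang. MiniLLM: Knowledge distillation of large language models. *ICLR*, 2024.
- G. Z. Hong et al. Learning dynamics of on-policy distillation. arXiv:2611.08016, 2026.
- H. Liu, C.-Y. Wei, and J. Zimmert. Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844, 2026.
- K. Lu and Thinking Machines Lab. On-policy distillation. Blog post, 2025.
- E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.
- S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- L. Slavin and V. Vasyunin. Sharp $L^p$ estimates on BMO. *Indiana University Mathematics Journal*, 61, 2012.
- H. Strauss, L. Fowl, and N. Razin. Which tokens, in what order, and how fast? A theoretical analysis of on-policy distillation objectives. arXiv:2611.23397, 2026.
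- G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.
- Y. Tang and R. Munos. On a few pitfalls in KL divergence gradient estimation for RL. arXiv:2506.09477, 2025.
- T. Xie et al. Exploratory preference optimization: Harnessing implicit Q\*-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.
- X. Zhang et al. When students fail to learn from teachers: Learning dynamics of on-policy distillation. arXiv:2611.27125, 2026.

## A Deferred Proofs

Throughout, $\Delta:=\theta-\theta^\star$ and $\Delta_t:=\theta_t-\theta^\star$. When the prefix is fixed, we drop it from the notation and write $p=\pi_\theta(\cdot|\mathbf c)$.

### A.1 Proof of Lemma 1

Let $\Lambda(s):=\ln\mathbb E_p[e^{-sr}]$. Then $\Lambda(0)=\Lambda(1)=0$ and $\Lambda'(0)=-\kappa$. Taylor's formula gives

$$\kappa=\int_0^1(1-s)\,\mathrm{Var}_{p_s}[r]\,ds,\qquad p_s\propto p\,e^{-sr}.$$

We have $e^{-\rho}\le p_s/p\le e^\rho$. Since $\mathrm{Var}[r]=\min_z\mathbb E(r-z)^2$, it follows that $e^{-\rho}\nu\le\mathrm{Var}_{p_s}[r]\le e^\rho\nu$. Also $\mathrm{Var}_{p_s}[r]\le\rho^2/4$. Integrating proves both claims. ∎

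### A.2 Proof of Theorem 1

**Part I: the gradient at one prefix.** Differentiating the softmax gives $\nabla D_f=-\mathrm{Cov}_p(\phi,a_f(-r))$. Let $v,v'\sim p$ be independent, and let $W_{vv'}>0$ be the average of $a_f'$ between $-r(v)$ and $-r(v')$. Expressing the covariance through $v,v'$ and applying (1) yields

$$\nabla D_f=H_{\mathbf c}\Delta,\qquad H_{\mathbf c}:=\tfrac12\,\mathbb E\big[W_{vv'}(\phi(v)-\phi(v'))(\phi(v)-\phi(v'))^\top\big].\tag{7}$$

Admissibility and convexity of the exponential give $W_{vv'}\le1+(e^{-r(v)}+e^{-r(v')})/2$. As $\mathbb E_p[e^{-r}]=1$, we get $\mathbb E[W_{vv'}]\le2$, and so $0\preceq H_{\mathbf c}\preceq G^2I$. Moreover,

$$\Delta^\top H_{\mathbf c}\Delta=\tfrac12\,\mathbb E\big[W_{vv'}(r(v)-r(v'))^2\big]\ge\nu\cdot\min_{v,v'}W_{vv'}.\tag{8}$$

If $\|\Delta\|\le R$, then (8) and Lemma 1 give $\Delta^\top H_{\mathbf c}\Delta\ge\alpha\kappa$ for the first choice of $\alpha$. If instead $a_f'(u)\ge\alpha e^u$, the equality in (8) gives

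$$\Delta^\top H_{\mathbf c}\Delta\ge-\alpha\,\mathrm{Cov}_p(e^{-r},r)=\alpha\big(\kappa+\mathrm{KL}(\pi_{\mathrm T}(\cdot|\mathbf c)\|p)\big)\ge\alpha\kappa.$$

**Part II: summing over time.** By (7), $\Delta_{t+1}=(I-\eta H)\Delta_t$, where $H=\sum_lH_{\mathbf y_{<l}}$ satisfies $0\preceq\eta H\preceq I$. Hence

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\eta\,\Delta_t^\top H\Delta_t.$$

The distance is therefore non-increasing and remains at most $R$. By Part I, the conditional expectation of $\Delta_t^\top H\Delta_t$ is at least $\alpha\mathcal L_{\mathrm{seq}}(\theta_t)$. Taking expectations and telescoping proves the bound. A non-negative series with finite expectation converges almost surely, so $\mathcal L_{\mathrm{seq}}(\theta_t)\to0$. ∎

### A.3 Proof of Lemma 2

Set $M:=m-2$ and $\xi:=Me^{-4B}/(1-e^{-4B})$. We use Gaussian quadrature for the weight $w^\xi$ on $[0,1]$ (Szegő, 1975, Sections 3.3, 3.4, and 4.3). The polynomial

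$$w^{-\xi}\frac{d^M}{dw^M}\big[w^{M+\xi}(1-w)^M\big]$$

has $M$ roots $w_1,\dots,w_M\in(0,1)$, and there are weights $\omega_q>0$ such that $\sum_q\omega_qP(w_q)=\int_0^1P(w)w^\xi dw$ for all polynomials $P$ of degree below $2M$. In particular,

$$\sum\nolimits_q\omega_qw_q^{u-1}=\frac1{u+\xi}\qquad(u=1,\dots,M),\tag{9}$$

and so $\sum_q\omega_q\le1$. Comparing the constant and leading coefficients of the polynomial gives

$$\prod_{q=1}^Mw_q=\prod_{q=1}^M\frac{q+\xi}{M+q+\xi}\ge\binom{2M}M^{-1}\ge4^{-M}.$$

Every root is below one, so $|\ln w_q|\le M\ln4\le2m$ for each $q$.

Define the affine function $u(\theta):=\sum_k(1-h_k(\theta)/4)$, and let

$$F(\theta):=\frac1{1-e^{-4B}}\sum_{k\notin\{i,j\}}\ \sum_{q=1}^M\omega_q\,w_q^{u(\theta)-1}e^{-Bh_k(\theta)}.$$

Each of the $M^2$ terms is the exponential of an affine function. Since $\|\nabla h_k\|=\sqrt3$, the gradient of that function has norm at most $2m\cdot M\sqrt3/4+\sqrt3B\le m^2+2B$.

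For $\theta\in\Theta_m$ other than the guess, $u=u(\theta)\in\{1,\dots,M\}$ is the number of indices with $h_k=0$. Therefore

$$\sum\nolimits_ke^{-Bh_k(\theta)}=u+(M-u)e^{-4B}=(1-e^{-4B})(u+\xi),$$

and (9) gives $F(\theta)=1$.

For any $\theta\in\mathbb R^d$, we have $|1-h_k(\theta)/4|\le3S/4$. Thus $|u(\theta)-1|\le mS$ and $w_q^{u(\theta)-1}\le e^{2m^2S}$. The second claim follows from $e^{-Bh_k}\le e^{-BS/2}$, $\sum_q\omega_q\le1$, and $1-e^{-4B}\ge1/2$. ∎

### A.4 Proof of Theorem 2

Let $\delta:=2^{-m}$. The two instantiations are

$$(n,\lambda)=(1,\ 8m)\qquad\text{and}\qquad(n,\lambda)=\big(\lceil162m^3/\lambda^2\rceil,\ \zeta/3\big).$$

In both, $Q=1+n(m-1)$, and we set

$$\mu:=\min\{\lambda,1/(11m)\},\qquad B:=2\big(1+2\lambda+2m^2+\ln(2mL/\delta)\big).$$

This gives the stated values of $L$, and $G=O(B)=O(m^2+\ln L)$ by Lemma 2.

**Part I: the rollouts of every student are accepted.** Fix any $\theta\in\mathbb R^d$ and let $S=1+\|\theta\|_\infty$. Given the earlier rounds, the answers in a round are independent, and $\chi$ is drawn with probability proportional to $e^{\lambda\chi(\theta)}$. Let $\chi^*$ maximize $\chi(\theta)$ over the menu. A menu has at most $m^2$ literals, so $\chi^*$ has probability $p^*\ge m^{-2}$. Call $\chi$ *bad* if $\chi(\theta)<\chi^*(\theta)-1/4$. Its probability then satisfies $p_\chi\le p^*e^{-\lambda/4}$.

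A given bad literal is elected with probability at most $e^{-2m}$. In the first instantiation, this is immediate. In the second, it must appear at least as often as $\chi^*$. Apply Markov's inequality to $(p^*/p_\chi)^{N/2}$, where $N$ is the count of $\chi$ minus the count of $\chi^*$. This bounds the probability by

$$\big(1-(\sqrt{p^*}-\sqrt{p_\chi})^2\big)^n\le\exp\big(-nm^{-2}(1-e^{-\lambda/8})^2\big)\le e^{-2m},$$

where we used $1-e^{-\lambda/8}\ge\lambda/9$ for $\lambda\le1$. Hence some round elects a bad literal with probability at most $m^3e^{-2m}$, which is at most $\delta/2$ for $m\ge4$.

Suppose that no round does. Then $s\theta_{ij}\ge\|\theta\|_\infty-1/4$. For each $k$, one of $s_k\theta_{ik}$ and $ss_k\theta_{jk}$ is at least $\max\{|\theta_{ik}|,|\theta_{jk}|\}-1/4$, so their sum is at least $-1/4$. Consequently,

$$h_k(\theta)\ge\tfrac12+\|\theta\|_\infty\ge S/2\qquad\text{for all }k.\tag{10}$$

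Now consider an audit. The logit of $\mathtt{OK}$ is at least $-2\lambda S$. The function $\psi_l$ has $\psi_l(0)<0$ and slope $\frac12\ln(1+e^{-\lambda_l}+e^{-2\lambda_l})\in[0,1]$, so $\psi_l(\chi_l(\theta))\le S$. Whenever $h_k(\theta)\ge S/2$ for all $k$, Lemma 2 and $S\ge1$ give

$$\frac{\Pr[\text{objection}]}{\Pr[\mathtt{OK}]}\le2m\,e^{(1+2\lambda+2m^2-B/2)S}\le\frac\delta L.\tag{11}$$

A union bound over the $L/2$ audits shows that

$$\pi_\theta(\text{accepted})\ge1-\delta\qquad\text{for every }\theta\in\mathbb R^d.\tag{12}$$

For $\theta\in\Theta_m$, (10) forces $h_k(\theta)=4$ for all $k$. Hence we also have

$$\pi_\theta(\hat\theta=\theta)\ge1-\delta\qquad\text{for every }\theta\in\Theta_m.\tag{13}$$

**Part II: the sequence-level lower bound.** Consider the *null run*, in which the algorithm receives the score $-C-Q\ln|\mathcal V|$ for every rollout. This run is independent of $\theta^\star$. Couple it with the real run by using the same randomness. By (4), the two runs are identical unless some rollout of the null run is not accepted or has guess $\theta^\star$. By (12) and independence, this has probability at most $T\delta+T2^{1-m}$.

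If $\mathrm{TV}(\hat\pi,\pi_{\theta^\star})\le1/2$, then (13) implies $\hat\pi(\hat\theta=\theta^\star)\ge1/2-\delta\ge1/4$. These events are disjoint for distinct teachers, so any fixed $\hat\pi$ succeeds for at most four of them. The null run thus succeeds with probability at most $4\cdot2^{1-m}$. Adding the two bounds gives $(3T+8)2^{-m}$.

**Part III: the token-level upper bound.** If $\mu\|\theta\|_\infty\le1$, every token at the probe has student probability at least $e^{-2}/|\mathcal V|$. Under the uniform distribution, $r_\emptyset$ has variance $\mu^2\|\Delta\|^2/d$. Therefore, for any $\theta^\star\in\mathbb R^d$,

$$\nu(\emptyset)\ge\frac{\mu^2\|\Delta\|^2}{e^2d}.\tag{14}$$

Suppose that $\|\Delta\|\le10\sqrt d$. Then $\|\theta\|_\infty\le11m$, so (14) applies, and $|r_\emptyset|\le2\mu\|\Delta\|_\infty\le2$. Let $g$ be the random update direction, and take $f$ to be RKL for the sampled-token update. By (7), every prefix contributes non-negatively to $\langle\mathbb Eg,\Delta\rangle$. Keeping only the probe and using (8),

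$$\langle\mathbb Eg,\Delta\rangle\ge\alpha_f\|\Delta\|^2,\qquad\alpha_f:=\frac{\mu^2}{e^2d}\min_{|u|\le2}a_f'(u).$$

Also $\|g\|\le LG^2\|\Delta\|$. For (2), this follows from (7). For the sampled-token update, it follows from $|r_{\mathbf c}|\le G\|\Delta\|$ and $\|\nabla\ln\pi_\theta(v|\mathbf c)\|\le G$. With $\eta:=\alpha_f/(L^2G^4)$, we obtain

$$\mathbb E\big[\|\Delta_{t+1}\|^2\,\big|\,\theta_t\big]\le(1-\eta\alpha_f)\|\Delta_t\|^2\qquad\text{whenever }\|\Delta_t\|\le10\sqrt d.$$

Let $\tau$ be the first time that $\|\Delta_t\|>10\sqrt d$. The process $\|\Delta_{t\wedge\tau}\|^2$ is a non-negative supermartingale starting at $d$, so $\Pr[\tau<\infty]\le0.01$. Furthermore, $\mathbb E[\|\Delta_t\|^2\mathbf 1\{\tau>t\}]\le de^{-\eta\alpha_ft}$. Lemma 1 gives $\mathcal L_{\mathrm{seq}}\le LG^2\|\Delta\|^2$. By Markov's inequality, $t\ge(\eta\alpha_f)^{-1}\ln(100dLG^2/\epsilon)$ steps suffice with probability at least $0.98$. This has the claimed order.

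**Part IV: closeness in the second instantiation.** At a question, the distance between $\pi_0$ and a teacher is $\frac12\tanh\lambda_l\le\zeta$. At an audit, it suffices to show that both give $\mathtt{OK}$ probability at least $1-\zeta$. A teacher other than the guess gives it probability at least $e^{-3\lambda}\ge1-\zeta$. The guessed teacher has $h_k=4$ and the initial student has $h_k=1$, whatever the answers were. So (11) applies to both, and $\delta/L\le\zeta$. ∎

### A.5 Proof of Theorem 3

**Part I: the decomposition.** Let $U(\mathbf y):=\ln(\pi_{\mathrm T}(\mathbf y)/\pi_0(\mathbf y))+C$, so that $\mathcal E(\theta)=-\mathbb E_{\pi_\theta}[U]$. The initial student answers questions uniformly, and (11) applies to it at every audit. Thus $\ln\pi_0(\mathbf y)+Q\ln|\mathcal V|\in[-\delta,0]$ for accepted $\mathbf y$. By (4), $|U|\le\delta$ on accepted outputs whose guess is not $\theta^\star$.

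For all outputs, $|U|\le LG\sqrt d+C\le2LG\sqrt d$, because $C\le3\lambda Q$ and $G\ge2\lambda$. Together with (12), this gives

$$\mathbb E_{\pi_\theta}|U|\le3LG\sqrt d\,\big(\delta+\pi_\theta(\hat\theta=\theta^\star)\big).$$

The first two derivatives of $-\mathcal E$ are $\mathbb E[U\nabla\ln\pi_\theta]$ and $\mathbb E[U(\nabla\ln\pi_\theta\nabla\ln\pi_\theta^\top+\nabla^2\ln\pi_\theta)]$. Since $\|\nabla\ln\pi_\theta(\mathbf y)\|\le LG$ and $\|\nabla^2\ln\pi_\theta(\mathbf y)\|\le LG^2$, the claimed bounds hold with the factor $6L^3G^3\sqrt d$.

**Part II: arbitrary optimizers.** If $\pi_\theta(\hat\theta=\theta^\star)\le2^{-m/2}$, the oracle answers a query $\theta$ using the function $\mathrm{KL}(\pi_\theta\|\pi_0)+C$. Otherwise it answers exactly. Part I gives the error bound.

Consider the null run in which every query is answered in the first way. For each of its queries, at most $2^{m/2}$ teachers would trigger the second kind of answer. Its final output succeeds for at most four teachers. Coupling as in Appendix A.4, the success probability is at most $(T2^{m/2}+4)2^{1-m}\le(2T+8)2^{-m/2}$.

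**Part III: arbitrary unbiased estimates.** Let $R:=1/(10LG)$. By symmetry, the guess is uniform under $\pi_0$. For $\|\theta\|\le R$, we have $\pi_\theta(\mathbf y)\le e^{0.1}\pi_0(\mathbf y)$, and so $\pi_\theta(\hat\theta=\theta^\star)\le3\delta$. By (13), $\mathrm{TV}(\pi_\theta,\pi_{\mathrm T})\ge1-4\delta$ throughout this ball. It remains to show that the iterates stay in it.

Apply (6), which is proved independently in Appendix A.7, with $\pi_0$ as the teacher and $\gamma=1$. In the ball, $\rho\le1/(10L)$ and $K\le L\rho^2/8\le1/800$, so the coefficient in (6) exceeds one. Keeping only the probe's contribution to the KL and using Lemma 1 and (14),

$$\langle\nabla\mathrm{KL}(\pi_\theta\|\pi_0),\theta\rangle\ge\mathrm{KL}(\pi_\theta\|\pi_0)\ge\frac{\mu^2\|\theta\|^2}{20d}.$$

By Part I, $\|\nabla\mathcal E\|\le\mathrm{poly}(m)\delta$ in the ball. Hence, for large $m$, on the shell $R/2\le\|\theta\|\le R$,

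$$\langle\nabla\mathcal L_{\mathrm{seq}}(\theta),\theta\rangle\ge a:=\frac{\mu^2R^2}{100d}.$$

Take $\eta\le\min\{R/(4\Gamma),\,a/(22m\Gamma^2)\}$. In the shell, the increment of $\|\theta_t\|^2$ has conditional mean at most $-2\eta a+\eta^2\Gamma^2\le-\eta a$ and absolute value at most $3\eta\Gamma R$. By Hoeffding's lemma, $\exp(s\|\theta_t\|^2)$ is a supermartingale during each visit to the shell, for $s:=2a/(9\eta\Gamma^2R^2)$.

A visit that enters from the inside starts at norm at most $3R/4$. By the maximal inequality, it ends outside the ball with probability at most

$$e^{-7sR^2/16}\le e^{-a/(11\eta\Gamma^2)}\le4^{-m}.$$

A union bound over at most $2^m$ visits completes the proof. ∎

### A.6 Proof of Proposition 1

We process prefixes in order of decreasing length. We maintain the span $\mathcal W$ of the feature differences processed so far, together with the projection of $\theta^\star$ onto $\mathcal W$. When we reach $\mathbf c$, this projection determines the teacher's next-token distribution at every longer prefix.

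Suppose that $\phi(\mathbf c,v)-\phi(\mathbf c,v')\notin\mathcal W$. Take the scores of any two outputs beginning with $(\mathbf c,v)$ and $(\mathbf c,v')$. In their difference, $\ln\pi_{\mathrm T}(\mathbf c)$ cancels and the suffix terms are known. This reveals $\langle\phi(\mathbf c,v)-\phi(\mathbf c,v'),\theta^\star\rangle$ and increases $\dim\mathcal W$ by one. There are at most $d$ such steps, and the outputs used depend only on the features. ∎

### A.7 Proof of Theorem 4

**Below two nats, part I: a bound at one prefix.** Conditioning on each prefix and using (1),

$$\langle g_\gamma,\Delta\rangle=\mathbb E\sum\nolimits_l\Big[\nu(\mathbf y_{<l})+\gamma\,\mathrm{Cov}_v\big(r_{\mathbf y_{<l}}(v),J_\gamma(\mathbf y_{<l},v)\big)\Big].\tag{15}$$

By Lemma 1, the variance terms contribute at least $2e^{-\rho}\mathcal L_{\mathrm{seq}}$. This settles $\gamma=0$, so assume $\gamma>0$.

Fix a prefix $\mathbf c$, draw $v\sim p$, and set

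$$J:=J_\gamma(\mathbf c),\quad X:=K-J,\quad X':=K-J_\gamma(\mathbf c,v),\quad\bar r:=r(v)-\kappa,\quad\beta:=\sqrt{2\gamma e^\rho},\quad s:=\beta\sqrt X.$$

Then $X,X'\in[0,K]$, and the covariance in (15) equals $-\mathbb E[\bar rX']$. Young's inequality gives

$$(s+\bar r)X'\le\frac{(s+\bar r)_+^3}{3\beta^2}+\frac{2\beta}3X'^{3/2}.$$

In addition,

$$(s+\bar r)_+^3\le s^3+3s^2\bar r+(3s+\rho)\bar r^2.$$

For $s+\bar r\ge0$, this follows from $\bar r\le\rho$. Otherwise it holds because $s^2+3s\bar r+3\bar r^2\ge0$. Taking expectations,

$$\mathbb E[\bar rX']\le\frac{s^3+(3s+\rho)\nu}{3\beta^2}+\frac{2\beta}3\mathbb E[X'^{3/2}]-s\,\mathbb E[X'].$$

By (5), $\gamma\mathbb E[X']=\gamma X+\kappa-(1-\gamma)J$. By Lemma 1, $\gamma\nu\le\beta^2\kappa$. Multiply the last display by $\gamma$ and substitute these two facts. The terms $s\kappa$ cancel, and using $s\le\beta\sqrt K$ we obtain

$$\gamma\,\mathbb E[\bar rX']\le\frac{2\beta\gamma}3\big(\mathbb E[X'^{3/2}]-X^{3/2}\big)+\beta\sqrt K(1-\gamma)J+\frac\rho3\kappa.\tag{16}$$

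**Below two nats, part II: summing along a rollout.** The first term of (16) telescopes in expectation to

$$\frac{2\beta\gamma}3\big(K^{3/2}-(K-J_\gamma(\emptyset))^{3/2}\big)\le\beta\sqrt K\,\gamma J_\gamma(\emptyset).$$

Summing (5) along a rollout gives

$$\gamma J_\gamma(\emptyset)+(1-\gamma)\,\mathbb E\sum\nolimits_lJ_\gamma(\mathbf y_{<l})=\mathcal L_{\mathrm{seq}}.$$

The covariance terms in (15) therefore contribute at least $-(\beta\sqrt K+\rho/3)\mathcal L_{\mathrm{seq}}$, which proves (6).

If $\gamma K<2-7\rho$, then $\rho<2/7$ and

$$\gamma K<2(1-7\rho/6)^2(1-\rho)\le2(e^{-\rho}-\rho/6)^2e^{-\rho}.$$

Hence the coefficient in (6) is positive.

**Above two nats, part I: the model.** Let $h:=\sqrt{2\bar K}>2$ and fix $x_0\in(2/h,1)$. For a large integer $n$, set $\rho:=2h/n$. The vocabulary is $\{\mathtt A,\mathtt B\}$, and each prefix determines a counter, as in the stopping rule of Page (1954). The counter starts at $j_0:=\lfloor x_0n\rfloor$. The token $\mathtt A$ raises it by one and $\mathtt B$ lowers it by one, except that from $0$ both tokens move it to $1$. Until the time $\tau$ at which the counter first reaches $n$, the logits of $\mathtt A$ and $\mathtt B$ are $\rho(\theta-1)$ and $0$. Afterward both are $0$. We take $\theta^\star=0$ and $\theta_0=1$.

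Before time $\tau$, all prefixes have the same RKL, denoted $\kappa_\theta$. Thus $\mathcal L_{\mathrm{seq}}(\theta)=\kappa_\theta\,\mathbb E_\theta\min\{\tau,L\}$. With $\sigma$ the logistic function,

$$\kappa_0=0,\qquad\partial_\theta\kappa_\theta=\rho^2\theta\,\sigma'(\rho(\theta-1)).\tag{17}$$

Let $z:=e^{-\rho(\theta-1)}$. Without a length limit, the mean time $t_j$ to move from $j$ to $j+1$ satisfies $t_0=1$ and $t_j=1+z+zt_{j-1}$. Hence

$$t_j=1+2\sum\nolimits_{i=1}^jz^i,\qquad\mathbb E_\theta\tau=\sum\nolimits_{j=j_0}^{n-1}t_j.\tag{18}$$

At $\theta=1$, the mean remaining time from any state is at most $\sum_{j<n}(2j+1)=n^2$. By Lemma 1, $K_1(\theta_0)\le\rho^2n^2/8=\bar K$. Also $\rho(\theta_0)=\rho\le\bar\rho$ for large $n$.

**Above two nats, part II: the trap.** By (17), $n^2\kappa_\theta\to h^2\theta^2/2$ as $n\to\infty$. By (18), $n^{-2}\mathbb E_\theta\tau$ is a Riemann sum up to an $O(1/n)$ term. Thus $\kappa_\theta\mathbb E_\theta\tau$ converges, together with its derivative and uniformly on compact sets, to

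$$\Phi(\theta):=h^2\theta^2\int_{x_0}^1\int_0^xe^{-2h(\theta-1)y}\,dy\,dx.$$

This function satisfies

$$\frac{\Phi'(1)}{\Phi(1)}=2-h\,\frac{\int_{x_0}^1x^2dx}{\int_{x_0}^1x\,dx}\le2-hx_0<0.$$

It is positive on $[1,\infty)$ and grows linearly as $\theta\to\infty$. So there is $\theta_+>1$ with $\Phi'(\theta_+)>0$. Let $c:=\frac12\min_{[1,\theta_+]}\Phi$, which does not depend on $\bar\rho$.

For fixed $n$, $\Pr_\theta[\tau>l]$ decays geometrically in $l$, uniformly on $[1,\theta_+]$, and $|\partial_\theta\Pr_\theta[\tau>l]|\le\rho l\Pr_\theta[\tau>l]$. Hence $\mathbb E_\theta\min\{\tau,L\}$ converges to $\mathbb E_\theta\tau$ in $C^1([1,\theta_+])$ as $L\to\infty$. Choosing first $n$ and then $L$ large gives

$$\mathcal L_{\mathrm{seq}}'(1)<0<\mathcal L_{\mathrm{seq}}'(\theta_+),\qquad\mathcal L_{\mathrm{seq}}\ge c\ \text{ on }[1,\theta_+].$$

For small $\eta$, the map $\theta\mapsto\theta-\eta\mathcal L_{\mathrm{seq}}'(\theta)$ is increasing on $[1,\theta_+]$ and sends both endpoints into this interval. Gradient descent from $\theta_0=1$ therefore never leaves it.

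Finally, keep $n$, $j_0$, and $L$ fixed and decrease $\rho$ toward zero. The bounds on $K_1(\theta_0)$ and $\rho(\theta_0)$ continue to hold, and (6) gives $\mathcal L_{\mathrm{seq}}'(1)>0$ once $\rho$ is small. By continuity, $\mathcal L_{\mathrm{seq}}'(1)=0$ for some intermediate $\rho>0$, at which $\mathcal L_{\mathrm{seq}}(1)>0$. ∎
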